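# The Limit Law of the Regret in Risk-Averse Explore-Then-Commit Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FTE-MAB algorithm of Yekkehkhany, Arian, Hajiesmaili and Nagi samples each of $K$ arms $N$ times and commits to the arm that appears most likely to have the largest total over $M$ plays. Its authors bound its regret by Hoeffding's inequality. We find the limit law of this regret, assuming only that totals do not tie. For independent arms, the selected arm is distributed as the maximizer of an explicit Gaussian vector, up to an error $CK^5\sqrt{M/N}$ with $C$ absolute. We also determine the asymptotic number of experiments that each individual instance needs. For two close arms and small regret, it is never less than a third of the Hoeffding bound. The main tool is a reverse Efron–Stein inequality for monotone functions of sums of arbitrary independent random variables. For dependent arms, the law holds if $K\le3$ or $M\le2$. It fails for every $M\ge3$ once $K$ exceeds an absolute constant, and some instances with gap $\Delta$ then need only $O(1/\Delta)$ experiments.

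## I. Introduction

In an explore-then-commit bandit, a player first experiments with all arms and then plays only one of them. Yekkehkhany et al. [1] consider a commitment that lasts for $M$ plays. Their target is the arm with the highest probability of collecting the largest total. Their FTE-MAB algorithm, called OTE-MAB when $M=1$, estimates these probabilities from all $M$-element subsets of the samples. They prove that about
$$N_0=\frac{2M\ln(2K/\epsilon)}{\Delta^2}\tag{1}$$
experiments per arm identify the best arm with error probability at most $\epsilon$. Here $\Delta$ is the gap between the two largest winning probabilities.

This guarantee would also hold if the samples were simply cut into $\lfloor N/M\rfloor$ disjoint blocks. It therefore does not say what the many overlapping subsets are worth, or what the regret is on a given instance. For comparisons of means, Hoeffding's bound can be arbitrarily pessimistic, because the variances can be arbitrarily small. On the other hand, the simulations in [1] show, for one pair of examples, that doubling $M$ roughly doubles the number of experiments actually needed. We show that growth of order $M/\Delta^2$ occurs on every instance with close independent arms, and we find the limit law behind it.

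**Contributions:** All results assume that the totals of different arms do not tie. No moment or smoothness condition is used, and $M$ may grow with $N$.

- For two arms, independent or not, the regret is within $30\sqrt{M/N}$ of $\Phi(-\Delta\sqrt{N/(MW)})$. The instance parameter $W$ always lies in $[1/3-\Delta^2,1]$.
- For any number of independent arms, the selected arm obeys a Gaussian law with error $O(K^5\sqrt{M/N})$. This rests on the inequality
$$\big(\mathbb E|g(S)-g(S')|\big)^2\le32\sum_i\operatorname{Var}\mathbb E[g(S)\mid X_i],$$
where $S=\sum_iX_i$ has arbitrary independent summands, $S'$ is an independent copy, and $g$ is bounded and monotone.
- For dependent arms, the Gaussian law holds for every $K$ if and only if $M\le2$. It holds for every $M$ if $K\le3$.
- In all the cases where we prove the law, we find the exact asymptotic number of experiments for each instance. The bound (1) exceeds it by a factor of at most $3$ for two arms and at most $64K^2$ for independent arms. The order $K^2$ is attained.

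**Organization of the Paper:** Section II reviews earlier work, and Section III sets up the problem. Section IV proves the limit laws and gives the minimum number of experiments. Section V presents the extremal examples, including the failure for dependent arms. Section VI concludes.

## II. Related Work

Risk-averse bandits have been studied under the mean-variance criterion [2], conditional value at risk [3], and general functionals of one arm's distribution [4]. The criterion of [1] depends on all arms jointly. For $M=1$ it is the multinomial selection problem of Bechhofer et al. [5]. Miller et al. [6] studied the all-combinations estimator in that case, with asymptotics for a fixed instance.

The estimator of [1] is a U-statistic [7]. Berry–Esseen bounds for such statistics are due to Chen and Shao [8] and Shao and Zhang [9], and Peng et al. [10] treat kernels of growing order. These results require a lower bound on the variance of the linear part of the kernel. We use [8] and [9] as tools. Our contribution is to prove that lower bound uniformly in the distributions and in $M$, and to show where it fails.

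For a comparison of two variables, the sharp variance bound is due to Birnbaum and Klose [11]. For halfspaces on the uniform Boolean cube, Gotsman and Linial [12] obtained a lower bound from Khintchine's inequality. Their constant was improved in [13], [14], and Keller and Klein [15] treated biased halfspaces on the same cube. Blais et al. [16] extended Peres's noise stability theorem [17] to arbitrary product distributions, but noise stability does not by itself give weight on the linear part. We know of no earlier lower bound on the linear part that covers arbitrarily many summands with arbitrary distributions.

We borrow the Khintchine step from [12], the reduction to the cube by two independent copies from [16], and the use of random partitions from [17]. Our counterexample evades Chow's argument [18] that a halfspace is determined by its linear part. It is related to Simons's observation [19] that marginals determine the expectation of a sum of two non-integrable variables, but not of three.

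## III. Problem Statement

An *instance* consists of the horizon $M$ and the reward distributions of the $K$ arms. Rewards in different rounds are independent and identically distributed. Let $S_k$ be the total reward of arm $k$ over $M$ rounds. Throughout, we assume $P(S_j=S_k)=0$ for $j\ne k$. Let $h\in\{0,1\}^K$ indicate the arm with the largest total, let $p=\mathbb Eh$, and let $k^*$ maximize $p_k$. Write
$$\Delta_k=p_{k^*}-p_k,\qquad \Delta=\min_{k\ne k^*}\Delta_k,\qquad\rho=M/N.$$

There are two models, as in [1]. With *independent arms*, each arm is a separate source of observations. With *dependent arms*, there is one source, and an observation is the vector of all rewards in a round. In both models, $h$ is a function of $M$ observations from each source.

FTE-MAB collects $N\ge M$ observations from each source. It computes the average $\hat p$ of $h$ over all ways of choosing $M$ observations from each source, and selects a maximizer $\hat k$ of $\hat p_k$. The regrets defined in [1] are
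$$r_M(\Delta p)=P(\Delta_{\hat k}\ge\Delta p)\quad\text{and, when }\Delta>0,\quad r_M=P(\hat k\ne k^*).$$
Let $N^*(\epsilon)$ be the smallest sample size from which onward $r_M\le\epsilon$.

For a function $f$ of independent variables $Y_i$, let $f=\sum_Tf_T$ be its orthogonal Hoeffding decomposition. Put
$$W(f)=\sum_i\operatorname{Var}\mathbb E[f\mid Y_i],\qquad\Pi f=\sum_{|T|\le1}f_T.$$
Thus $W(f)\le\operatorname{Var}f$ and $\|\Pi f\|_2^2=(\mathbb Ef)^2+W(f)$.

**Definition 1.** Define the symmetric matrix $\Sigma$ by $c^\top\Sigma c=W(c^\top h)$, and let $W_{jk}=W(h_j-h_k)\le1$. The *Gaussian arm* is
$$\tilde k=\operatorname*{argmax}_k\,(p_k+\sqrt\rho\,Z_k),\qquad Z\sim\mathcal N(0,\Sigma).$$
Ties in $\hat k$ and $\tilde k$ are broken arbitrarily.

### A. Illustrative Example

**Example 1.** Take two independent arms.

(a) Let $M=1$. Arm 1 pays in $[2,3]$. Arm 2 pays in $[0,1]$ with probability $(1+\Delta)/2$, and in $[4,5]$ otherwise. This is essentially the motivating example of [1]. The winner depends on arm 2 alone, so $W_{12}=1-\Delta^2$.

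(b) Let both arms pay $e^{aU}$, with $U$ uniform on $[0,1]$. As $a\to\infty$, the winner becomes the owner of the largest of the $2M$ rewards. Given that one variable of arm 1 equals $u$, the conditional mean of $h_1-h_2$ tends to $(2Mu^{2M-1}-1)/(2M-1)$. This function has variance $1/(4M-1)$, so $W_{12}\to2M/(4M-1)$.

These very different instances both have $W_{12}$ of order one. Monotonicity of the kernel does not explain this: the tribes function is monotone and nearly balanced, yet its $W$ tends to zero. The additive structure of the totals has to be used.

## IV. The Limit Law of the Regret after an Experimentation Phase

We treat two arms first, then independent arms, and then dependent arms. We begin with two standard tools.

**Lemma 1.** We have $\hat p-p=L+R$, where $L$ and $R$ are uncorrelated, $L=\rho\sum_i\xi_i$, and $\operatorname{Cov}L=\rho\Sigma$. Here $i$ runs over all observations, and $\xi_i$ is the conditional mean of $h-p$ when observation $i$ is one of its arguments. Let $R^{(i)}$ be the conditional mean of $R$ given all observations except $i$. For $c\in\mathbb R^K$ and $v=\operatorname{Var}(c^\top h)$,
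$$\operatorname{Var}(c^\top\hat p)\le\rho v,\qquad\mathbb E(c^\top R)^2\le\rho^2v,\qquad\sum_i\mathbb E\big(c^\top(R-R^{(i)})\big)^2\le2\rho^2v,$$
where the last bound assumes $\rho\le1/2$. The same bounds hold for Euclidean norms with $v=1$.

*Proof.* Let $f=c^\top h$, and let $T$ contain $t_a$ arguments from source $a$. The component $f_T$ contributes
$$\|f_T\|_2^2\prod_a\binom M{t_a}\Big/\binom N{t_a}\le\rho^{|T|}\|f_T\|_2^2$$
to the squared norm of the order-$|T|$ part of $c^\top\hat p$, with equality when $|T|=1$. The last sum in the lemma counts the part of order $t\ge2$ exactly $t$ times, and $t\rho^t\le2\rho^2$. Finally, $\sum_k\operatorname{Var}h_k\le1$. ∎

**Fact 1** ([8, Theorem 2.1], [9, Theorem 2.1]). Let the $Y_i$ be independent, and let $\eta_i\in\mathbb R^d$ be a centered function of $Y_i$, with $\sum_i\operatorname{Cov}\eta_i=I_d$. Let $\Theta$ be a function of all the variables, and $\Theta^{(i)}$ a function of all except $Y_i$. Put
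$$\gamma=\sum_i\mathbb E\|\eta_i\|^3,\qquad\beta=\mathbb E\Big[\big\|\textstyle\sum_i\eta_i\big\|\,\|\Theta\|\Big]+\displaystyle\sum_i\mathbb E\big[\|\eta_i\|\,\|\Theta-\Theta^{(i)}\|\big].$$
On every convex set, the law of $\sum_i\eta_i+\Theta$ differs from $\mathcal N(0,I_d)$ by at most $259\sqrt d\,\gamma+2\beta$. For $d=1$, the distribution functions differ by at most $6.1\gamma+\beta$.

### A. Two Arms

**Lemma 2.** Let $X_1,\dots,X_n$ be independent real variables with $P(\sum_iX_i=0)=0$, and let $f=\operatorname{sgn}\sum_iX_i$. Then $\|\Pi f\|_2^2\ge1/3$. If $n=2$, then $\|\Pi f\|_2^2\ge2/3$.

*Proof.* The case $n=2$ is a form of the Birnbaum–Klose bound, and we include a proof. Write $X_1,X_2$ as nondecreasing functions of uniform variables $u,v$. The event $\{f=-1\}$ is a down-closed set $A\subset[0,1]^2$. By symmetry, we may assume its area is $c^2/2$ with $0\le c\le1$. Its section lengths $a(u)$ and $b(v)$ satisfy
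$$\int a^2+\int b^2=2\iint_A(u+v)\,du\,dv\ge\frac{2c^3}3,$$
because the triangle $\{u+v\le c\}$ minimizes the integral among sets of this area. Hence
$$\|\Pi f\|_2^2=(1-c^2)^2+4\Big(\int a^2+\int b^2\Big)-2c^4\ge1-2c^2+\tfrac83c^3-c^4.$$
The right side has derivative $-4c(1-c)^2$ and equals $2/3$ at $c=1$.

For general $n$, assign the indices independently and uniformly to two groups, and apply this bound to the two group sums. Since $\sum_T\|f_T\|_2^2=1$, the sets $T$ meeting both groups have total weight at most $1/3$. Each $T$ with $|T|\ge2$ meets both groups with probability at least $1/2$. Averaging gives $\sum_{|T|\ge2}\|f_T\|_2^2\le2/3$. ∎

**Theorem 1.** For two arms with $\Delta>0$, in either model, $W=W_{12}$ satisfies $1/3-\Delta^2\le W\le1$, and
$$\left|r_M-\Phi\Big(-\Delta\sqrt{\frac N{MW}}\Big)\right|\le30\sqrt{\frac MN},$$
where $\Phi$ is the standard normal distribution function.

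*Proof.* In both models, $h_1-h_2$ is the sign of a sum with one independent term per observation. Lemma 2 therefore gives the bound on $W$.

We may assume $\rho\le1/2$. If $\Delta^2>1/12$, Chebyshev's inequality bounds both probabilities by $\min(1,12\rho)\le\sqrt{12\rho}$. Otherwise $W\ge1/4$. Center $\hat p_1-\hat p_2$, divide by $\sqrt{\rho W}$, and put $\tau=\sqrt{\rho/W}$. The linear summands are bounded by $2\tau$, so $\gamma\le2\tau$. Lemma 1 and Cauchy–Schwarz give $\beta\le(1+\sqrt2)\tau$. By Fact 1, the error is at most $15\tau\le30\sqrt\rho$. ∎

**Corollary 1.** For two arms and fixed $\epsilon<1/2$, as $\Delta\to0$,
$$N^*(\epsilon)=(1+o(1))\,\Phi^{-1}(\epsilon)^2\,\frac{MW}{\Delta^2},$$
uniformly in $M$ and in the reward distributions.

### B. Any Number of Independent Arms

With more than two arms, the winner is no longer decided by a single halfspace, and Lemma 2 is not enough. We use the following reverse Efron–Stein inequality.

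**Theorem 2.** Let $X_1,\dots,X_n$ be independent real variables with sum $S$, and let $S'$ be an independent copy of $S$. For every bounded monotone function $g$,
$$\big(\mathbb E|g(S)-g(S')|\big)^2\le32\,W(g(S)).$$

*Proof.* Assume $g$ is nondecreasing. Let $X'$ be an independent copy of the vector $X$, with sum $S'$. Put $D=X-X'$, $S^{(i)}=S-D_i$, $W=W(g(S))$, and $G_i(x)=\mathbb Eg(x+\sum_{j\ne i}X_j)$. By monotonicity,
$$\mathbb E\big[|g(S)-g(S^{(i)})|\;\big|\;X_i,X_i'\big]=|G_i(X_i)-G_i(X_i')|.$$
For any bounded $\psi\ge0$, Cauchy–Schwarz now gives
$$I:=\sum_i\mathbb E\big[|g(S)-g(S^{(i)})|\,\psi(|D_i|)\big]\le\Big(2W\sum_i\mathbb E\psi(|D_i|)^2\Big)^{1/2}.\tag{2}$$

*Choice of scale.* Suppose first that $P(D=0)\ge e^{-4}$. Then $\sum_iP(D_i\ne0)\le4$. Take $\psi(x)=\mathbf 1\{x>0\}$. Replacing coordinates one at a time gives $\mathbb E|g(S)-g(S')|\le I\le\sqrt{8W}$, as required.

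Otherwise, choose $\theta>0$ such that $\mathbb Ee^{-\theta\|D\|^2}=e^{-4}$, and take $\psi(x)=(1-e^{-\theta x^2})^{1/2}$. By independence, $\prod_i(1-\mathbb E\psi(|D_i|)^2)=e^{-4}$. Thus $\sum_i\mathbb E\psi(|D_i|)^2\le4$, and (2) gives $I\le\sqrt{8W}$. It remains to prove
$$I\ge\tfrac12\,\mathbb E|g(S)-g(S')|.\tag{3}$$
Both sides are integrals over $y$ of the same expressions for $\mathbf 1\{g>y\}$. We may therefore assume that $g$ takes values in $\{0,1\}$.

*Reduction to random signs.* Condition on the unordered pairs $\{X_i,X_i'\}$, and write $\mathbb E_\varepsilon$ for the conditional expectation. Then $D_i=\varepsilon_iw_i$, with fixed $w_i\ge0$ and independent uniform signs $\varepsilon_i$. Also $S=m+T/2$ and $S'=m-T/2$, where $T=\sum_i\varepsilon_iw_i$ and $m$ is fixed. Monotonicity gives
$$b_i:=\mathbb E_\varepsilon|g(S)-g(S^{(i)})|=2\mathbb E_\varepsilon[\varepsilon_ig(S)].$$
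Consequently,
$$\sum_ib_iw_i=\mathbb E_\varepsilon\big[|T|\,|g(S)-g(S')|\big]\ge\mathbb E_\varepsilon|T|\;\mathbb E_\varepsilon|g(S)-g(S')|.$$
The inequality holds because $|g(S)-g(S')|$ is a nondecreasing function of $|T|$.

Szarek's form of Khintchine's inequality [20] states that $\mathbb E_\varepsilon|T|\ge\|w\|/\sqrt2$. Since $\psi(x)/x$ decreases, $\psi(w_i)\ge w_i\psi(\|w\|)/\|w\|$ when $w\ne0$. Using $\psi\ge\psi^2$ and removing the conditioning, we obtain
$$I\ge\frac1{\sqrt2}\,\mathbb E\Big[\big(1-e^{-\theta\|D\|^2}\big)|g(S)-g(S')|\Big].\tag{4}$$

*Removing the Gaussian factor.* Let $\varphi$ be the characteristic function of $X$, and let $\omega\sim\mathcal N(0,2\theta I_n)$. For every $x\in\mathbb R^n$,
$$\mathbb Ee^{-\theta\|x-X'\|^2}\le\mathbb E|\varphi(\omega)|\le\big(\mathbb E|\varphi(\omega)|^2\big)^{1/2}=\big(\mathbb Ee^{-\theta\|D\|^2}\big)^{1/2}=e^{-2}.$$
Let $q\le1/2$ be the probability of the less likely value of $g(S)$. If $g(S)\ne g(S')$, one of the two takes that value. Hence
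$$\mathbb E\big[e^{-\theta\|D\|^2}|g(S)-g(S')|\big]\le2qe^{-2}\le2e^{-2}\,\mathbb E|g(S)-g(S')|,$$
since $\mathbb E|g(S)-g(S')|=2q(1-q)\ge q$. As $(1-2e^{-2})/\sqrt2>1/2$, (4) implies (3). ∎

**Lemma 3.** For independent arms, $W_{jk}\ge\min(p_j,p_k)^2/64$ whenever $j\ne k$. Moreover, if $c_j$ and $c_k$ are the largest and smallest entries of $c\in\mathbb R^K$, then
$$c^\top\Sigma c\ge(c_j-c_k)^2p_j^2p_k^2/16.$$

*Proof.* Break ties between totals by index, so that $f=c^\top h$ is defined everywhere. Then $f$ is nondecreasing in $S_j$ and nonincreasing in $S_k$. Let $\gamma_j$ be the mean absolute change of $f$ when $S_j$ is resampled, and define $\gamma_k$ likewise.

By monotonicity, $\gamma_j=\mathbb E|g(S_j)-g(S_j')|$ for $g(s)=\mathbb E[f\mid S_j=s]$. By Theorem 2, the observations of arm $j$ contribute at least $\gamma_j^2/32$ to $W(f)$. The same holds for arm $k$. If $f'$ is obtained by resampling both totals, then
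$$W(f)\ge\frac{(\gamma_j+\gamma_k)^2}{64}\ge\frac{(\mathbb E|f-f'|)^2}{64}.$$

Let $\pi_j,\pi_k$ be the winning probabilities of the two arms given all the other totals. Both are nonincreasing functions of the largest other total, so $\mathbb E\pi_j\pi_k\ge p_jp_k$. This gives $\mathbb E|f-f'|\ge2(c_j-c_k)p_jp_k$ and proves the second claim.

For the first claim, take $f=h_j-h_k$ and assume by symmetry that $P(S_j>S_k)\le1/2$. Then $\pi_j\le1/2$, and $\mathbb E|f-f'|\ge2\mathbb E\pi_j(1-\pi_j)\ge p_j$. ∎

**Theorem 3.** There is an absolute constant $C$ such that every instance with independent arms satisfies
$$d_{\rm TV}(\hat k,\tilde k)\le CK^5\sqrt{M/N},$$
where $d_{\rm TV}$ is the total variation distance between the laws. In particular, $r_M(\Delta p)$ is within this distance of $P(\Delta_{\tilde k}\ge\Delta p)$ for every $\Delta p$.

*Proof.* Assume $\rho\le1/2$, and let $\mathcal C=\{k:p_k\ge1/(2K)\}$. Since $p_{k^*}\ge1/K$, the event $\hat k\notin\mathcal C$ forces $\|\hat p-p\|^2\ge1/(8K^2)$. By Lemma 1, its probability is at most $8K^2\rho$. The same holds for $\tilde k$. It therefore suffices to compare the maximizers within $\mathcal C$, and we may assume $d=|\mathcal C|-1\ge1$.

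Let $\mathcal V$ be the space of vectors supported on $\mathcal C$ with coordinate sum zero. The largest and smallest entries of a unit vector in $\mathcal V$ occur in $\mathcal C$ and differ by at least $K^{-1/2}$. By Lemma 3, the quadratic form $\Sigma$ is at least $\lambda=1/(256K^5)$ on these vectors.

Project $\hat p-p$ onto $\mathcal V$, and normalize its linear part to have identity covariance. This linear map has norm at most $(\rho\lambda)^{-1/2}$. With $\tau=\sqrt{\rho/\lambda}$, the linear summands have norm at most $2\tau$. Lemma 1 and Cauchy–Schwarz give
$$\gamma\le2d\tau,\qquad\beta\le(1+\sqrt2)\sqrt d\,\tau.$$
By Fact 1, the error on convex sets is $O(K^4\sqrt\rho)$.

The event that $k$ is the maximizer within $\mathcal C$ lies between an open convex subset of $\mathcal V$ and its closure. These two sets have the same Gaussian measure. Summing over $k$ completes the proof. ∎

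### C. Dependent Arms

Call an instance *regular* if its arms are independent, or $K\le3$, or $M\le2$.

**Lemma 4.** For each $K$ there is $c_K>0$ such that every regular instance has $W_{jk}\ge c_K$ whenever $j\ne k$ and $\Delta_j,\Delta_k\le c_K$.

*Proof.* Lemmas 2 and 3 cover two arms and independent arms. For the remaining cases, let $f=h_j-h_k$ and $a=p_j+p_k$.

*The case $M\le2$.* It suffices to prove $\|\Pi f\|_2\ge a^2/12$, because $a\ge2/K-2c_K$ and $|\mathbb Ef|\le c_K$. For $M=1$ we have $\|\Pi f\|_2^2=a$.

For $M=2$, let $D_1,D_2$ be the reward differences between arms $j$ and $k$ in the two rounds. They are almost surely nonzero, since totals do not tie. Let $F$ be the distribution function of $|D_1|$, and put
$$V_m=F(|D_m|),\qquad\ell=V_1\operatorname{sgn}D_1+V_2\operatorname{sgn}D_2.$$
Neither $\ell$ nor $f$ has sign opposite to $D_1+D_2$, so $f\ell=|f||\ell|$ almost surely.

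If $|\ell|\le y$, then almost surely one of three events occurs: $V_1\le y$; or $|D_1|<|D_2|$ and $V_2-V_1\le y$; or the latter with indices exchanged. Each has probability at most $y$. Therefore
$$\mathbb Ef\ell\ge\int_0^\infty(a-3y)_+\,dy=a^2/6.$$
Since $\ell=\Pi\ell$ and $\|\ell\|_2\le2$, the claim follows.

*The case $K=3$, $M\ge3$.* Suppose that $\Delta_1,\Delta_2,W_{12}\to0$ along a sequence of instances. Then $\|\Pi(h_1-h_2)\|_2\to0$ and $p_3\le1/3+o(1)$. Put $s=\operatorname{sgn}(S_1-S_2)$ and $u=sh_3$, so that $h_1-h_2=s-u$. By Lemma 2,
$$\tfrac13-o(1)\le\|\Pi u\|_2^2\le\|u\|_2^2=p_3\le\tfrac13+o(1).$$
Thus $\|u-\Pi u\|_2\to0$. Since $|\mathbb Eu|\le p_3$, we also have $\operatorname{Var}\Pi u\ge2/9-o(1)$.

The variable $\Pi u-\mathbb Eu$ is a sum of $M$ i.i.d. centered terms bounded by $2$. Split them into three groups of at least $M/5$ terms each. The group sums have bounded fourth moments and variances bounded away from zero. Along a subsequence, they converge in law to three independent nonconstant variables. The sum of these limits has at least four support points. However, $u$ takes only three values and $\|u-\Pi u\|_2\to0$, a contradiction. ∎

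**Theorem 4.** Consider dependent arms.

(a) For each fixed $K$, we have $d_{\rm TV}(\hat k,\tilde k)\to0$ as $M/N\to0$, uniformly over instances with $K\le3$ or $M\le2$.

(b) There is an absolute constant $K_0$ with the following property. For every $K\ge K_0$ and $M\ge3$, there is a sequence of instances with rewards in $[0,1]$ and $\Delta\to0$ such that $N^*(\epsilon)=O(1/\Delta)$ for each fixed $\epsilon$. Along suitable sample sizes $N\to\infty$, these instances satisfy
$$P(\tilde k\ne k^*)\to0\qquad\text{and}\qquad r_M\to1/2.$$

*Proof of (a).* Take any sequence of such instances with $\rho\to0$. Pass to a subsequence on which $k^*$ is constant, $\Sigma\to\Sigma_\infty$, and $\Delta_k/\sqrt\rho\to\theta_k\in[0,\infty]$. The summands of $L/\sqrt\rho$ are bounded by $2\sqrt\rho$, and $R/\sqrt\rho\to0$ in $L^2$. By Lindeberg's theorem, $(\hat p-p)/\sqrt\rho$ converges in law to $Z\sim\mathcal N(0,\Sigma_\infty)$.

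If $j\ne k$ and $\theta_j,\theta_k$ are finite, Lemma 4 gives $\operatorname{Var}(Z_j-Z_k)\ge c_K$. Hence $Z_k-\theta_k$ almost surely has a unique maximizer, and both $\hat k$ and $\tilde k$ converge to it in law. Every sequence thus has a subsequence on which the distance tends to zero. ∎

Part (b) is proved in Section V.

### D. The Minimum Number of Experiments

An additive approximation says little about very small regret. The next theorem covers that range. Put
$$H=\max_{k\ne k^*}\frac{W_{k^*k}}{\Delta_k^2}.$$

**Theorem 5.** Fix $K$. Along any sequence of regular instances and sample sizes with $\Delta\to0$ and $N/(MH)\to\infty$,
$$\ln r_M=-(1+o(1))\frac N{2MH}.$$
Consequently, $N^*(\epsilon)=(2+o(1))MH\ln(1/\epsilon)$ as $\Delta,\epsilon\to0$ at arbitrary rates.

Furthermore, for each fixed $\eta>0$, the observation laws can be reweighted by factors $1+O(\Delta)$ so that $k^*$ is no longer optimal and the following holds. Every rule using $N$ observations per source either selects $k^*$ with probability greater than $1/2$ on the reweighted instance, or has regret at least $\exp\{-((1+\eta)^2+o(1))N/(2MH)\}$ on the original one.

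The proof is in the Appendix. It shows that $N_0/N^*(\epsilon)\sim1/(H\Delta^2)$. Applying Lemmas 2 and 3 to the two best arms gives the following.

**Corollary 2.** Fix $K$ and let $\Delta,\epsilon\to0$. Up to factors $1+o(1)$, the ratio $N_0/N^*(\epsilon)$ lies in:

- $[1,3/2]$ for two arms with $M=1$;
- $[1,3]$ for two arms with any $M$;
- $[1,64K^2]$ for $K$ independent arms with any $M$.

## V. Extremal Examples

Example 1(a) attains the ratio $1$ in Corollary 2. In Example 1(b), a small upward shift of arm 1 creates a small positive gap and changes $W_{12}$ continuously. This gives ratios approaching $2-1/(2M)$. Thus $3/2$ is sharp, and $3$ cannot be replaced by a number below $2$.

**Example 2.** Let $K\ge3$ and take independent arms. Arms 1 and 2 are uniform on $[0,1]$. The other arms share a mixture of uniform laws on $[-2,-1]$ and $[4M,4M+1]$. Choose the mixture so that the event $E$ that all their $M(K-2)$ rewards are negative has probability $3/K$.

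Then $p_1=p_2=3/(2K)$, and all other $p_k$ are below $1/K$. Since $h_1-h_2=\mathbf 1_E\operatorname{sgn}(S_1-S_2)$, we have $W_{12}\le9/K^2$. A small shift of arm 1 gives a limiting ratio of at least $K^2/9$. The order $K^2$ is therefore sharp for every $M$.

We now construct dependent arms for which the linear part disappears.

*Proof of Theorem 4(b).* Fix $M\ge3$ and a small $\delta>0$. Each round is *blank* with probability $1-3/M$. Otherwise it receives a label $j\in\mathbb Z$ drawn with probability $\nu_j\propto2^{-|j|/3}$. Each labelled round is independently *marked* with probability $\delta$.

*Two events with equal linear parts.* For an edge $e=\{j,j+1\}$, call its endpoint nearer to zero *inner* and the other *outer*. Let $E_e$ be the event that exactly three of the $M$ rounds are labelled, two by the inner endpoint and one by the outer endpoint. Let $A_1$ be the union of the $E_e$ over even $j$, and $A_2$ the union over odd $j$. Put $f_0=\mathbf 1_{A_1}-\mathbf 1_{A_2}$.

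The reflection $j\mapsto-j$ exchanges $A_1$ and $A_2$. They therefore have the same probability $\alpha$, and $f_0$ has conditional mean zero given that the first round is blank or has label $0$.

Any other label $j$ is outer in one edge and inner in one edge, and these edges have opposite parities. Given this first label, their events have probabilities in the ratio
$$\nu_{|j|-1}^2:2\nu_{|j|}\nu_{|j|+1}=1:1.$$
Hence $\Pi f_0=0$. Exactly three rounds are labelled with probability at least $e^{-3}$, so $\alpha\ge3e^{-3}\nu_0^2\nu_1$, an absolute constant.

*Realizing the events by arms.* For $i=1,2$, the edges defining $A_i$ form a perfect matching of $\mathbb Z$. Enumerate them by $l\ge1$, and let $a_l,b_l$ count the rounds labelled by their inner and outer endpoints. Define the integer
$$\Psi_i=(\text{number of labelled rounds}-3)+\sum_{l\ge1}(2M+1)^l(a_l-2b_l).$$
This is a sum over rounds of a fixed function of the round. Each coefficient has absolute value at most $2M$, so $\Psi_i=0$ exactly when all coefficients vanish. That is the event $A_i$.

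Let $S$ be the sum of $s(j)$ over the labels that occur, where $s(0)=0$. Working outward from zero, choose $s$ at the outer endpoint of each edge so that
$$S=|\Psi_2|+1\ \text{ on }A_1,\qquad S=-|\Psi_1|-1\ \text{ on }A_2.$$
This is possible because $\Psi_1$ and $\Psi_2$ are constant on each $E_e$.

Give arm 1 the total $S$, and arm 2 the total $-S-\frac15(\text{number of marks})$. Divide the other arms as evenly as possible among the four totals
$$S\pm\Psi_1-\tfrac12,\qquad-S\pm\Psi_2-\tfrac12.$$
Finally, add independent uniform noise on $[0,1/(20M)]$ to every reward. This removes ties and changes each total by at most $1/20$.

If $\Psi_i\ne0$, one of the additional arms beats arm $i$. If $\Psi_1=0$, arm 1 wins. If $\Psi_2=0$, arm 2 wins unless there are three marks. Thus
$$h_1-h_2=f_0+f_1,\qquad f_1=\mathbf 1_{A_2}\mathbf 1\{\text{three marks}\}.$$
By exchangeability within its group, each additional arm wins with probability at most $1/\lfloor(K-2)/4\rfloor$. This is at most $\alpha/2$ when $K$ is at least an absolute constant $K_0$. For small $\delta$, we then have $k^*=1$ and $\Delta=\alpha\delta^3$.

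*The regret.* The conditional mean of $f_1$ is at most $\delta^2$ given a marked round, and at most $\delta^3$ given any other round. Therefore $W_{12}=W(f_1)\le2M\delta^5$. Lemma 1 and Chebyshev's inequality give
$$P(\tilde k\ne1)=O(\rho/\delta),\qquad r_M=O(\rho/\delta+\rho^2/\Delta^2),\tag{5}$$
with constants depending on $K$ and $M$. The second bound proves $N^*(\epsilon)=O(1/\Delta)$.

Now take $N=\lceil\delta^{-2}\rceil$ and let $\delta\to0$. The first bound in (5) tends to zero. Write $\hat p_1-\hat p_2=U_0+U_1$, where $U_i$ is the U-statistic with kernel $f_i$. We have $U_1\ge0$ and $\mathbb E[NU_1]=N\Delta\to0$.

The kernel $f_0$ and the law of the labels do not depend on $\delta$. The second-order component of $f_0$ is nonzero, since two labels equal to $1$ are compatible only with the edge $\{1,2\}$. By the limit theorem for U-statistics with zero first-order and nonzero second-order component [21, Section 5.5.2], $NU_0$ converges in law to $\sum_l\lambda_l(Z_l^2-1)$. Here the $Z_l$ are independent standard normals, and the $\lambda_l$ are square-summable and not all zero. This limit has no atoms, and it is symmetric by the reflection of labels. Hence $P(\hat p_1<\hat p_2)\to1/2$ and $P(\hat p_1=\hat p_2)\to0$. The other arms are selected with probability $O(\rho)$, so $r_M\to1/2$.

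*Bounded rewards.* For each $\delta$, condition $\nu$ on $|j|\le J$. As $J\to\infty$, the observation law converges in total variation. Therefore $p$, $\Sigma$, and the regret at the chosen $N$ converge. The bounds (5) depend only on the gaps and on $\Sigma$, so all conclusions persist for a sufficiently large $J=J(\delta)$. A common increasing affine map then puts the rewards in $[0,1]$. ∎

## VI. Conclusion and Future Work

For independent arms, the regret of FTE-MAB follows a Gaussian law uniformly over all horizons and all tie-free reward distributions. For fixed $K$, small gap and small regret, the order $M\Delta^{-2}\ln(1/\epsilon)$ found in [1] is the true order on every such instance. Dependent arms receive the same guarantee in [1], but from three exploitations onward they can have a different limit law and a different order of sample complexity.

Two constants remain undetermined. The best factor for two arms in Corollary 2 lies between $2$ and $3$. We conjecture that it is $2$, which would follow from Lemma 2 with $1/2$ in place of $1/3$. The smallest number of dependent arms for which the Gaussian law fails lies between $4$ and $K_0$.

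## Appendix

*Proof of Theorem 5.* The proof combines Hoeffding's block averaging [22] with a standard change of measure. Uniformity comes from Lemma 4, which gives $H\ge c_K/\Delta^2$ for small $\Delta$.

*Upper bound.* Let $b=\lceil\Delta^{-1/2}\rceil$ and $n=\lfloor N/(bM)\rfloor$. Then $nb\sim N/M$. Fix $k\ne k^*$ and put $U=\hat p_{k^*}-\hat p_k$.

Permute the observations of each source independently and uniformly. Form $n$ disjoint blocks with $bM$ observations per source, and compute the same estimator on each block. The block estimates are i.i.d., lie in $[-1,1]$, and have mean $\Delta_k$. By Lemma 1, their variance is at most $W_{k^*k}/b+b^{-2}$.

Given the data, the average of the block estimates has conditional mean $U$. By Jensen's inequality, Bernstein's moment generating function bound for this average also applies to $U$. Thus
$$P(U\le0)\le\exp\left\{-\frac{n\Delta_k^2}{2(W_{k^*k}/b+b^{-2}+2\Delta_k/3)}\right\}\le\exp\left\{-\frac{nb}{2(H+O(\Delta^{-3/2}))}\right\}.$$
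Since $\Delta^{-3/2}=o(H)$, a union bound over $k$ gives the upper bound on $r_M$.

*Lower bound.* Let $k$ attain $H$, and put $f=h_{k^*}-h_k$ and $W=W(f)$. Then $W=H\Delta_k^2\ge c_K$. Set
$$t=\frac{(1+\eta)\Delta_k}W=\frac{1+\eta}{H\Delta_k}=O(\Delta).$$
Define an instance $Q$ by reweighting the law of each observation by $1-t\zeta$, where $\zeta$ is the first-order component of $f$ for its source. This is a probability law for small $t$, because $\zeta$ is centered and $|\zeta|\le2$. The reweighting preserves independence of the sources and the absence of ties.

The likelihood ratio on the arguments of $f$ is $\prod_i(1-t\zeta_i)$. Its components of order at least two have total squared norm at most $e^{t^2W}-1-t^2W=O(t^4)$. Hence
$$\mathbb E_Qf=\Delta_k-tW+O(t^2)=-(\eta+o(1))\Delta_k.$$
So $k^*$ is not optimal under $Q$. Moreover, $\operatorname{Var}_QU\le\rho$ and $\rho/\Delta_k^2=MH/(NW)\to0$. Chebyshev's inequality gives $Q(\hat k=k^*)\to0$.

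Under $Q$, the log-likelihood ratio $\ln(dQ/dP)$ of the whole sample has mean
$$\kappa=\frac NM\cdot\frac{t^2W}2\,(1+O(t))=\big((1+\eta)^2+o(1)\big)\frac N{2MH}$$
and variance $O(\kappa)$. Since $\kappa\to\infty$, it is at most $\kappa+\kappa^{2/3}$ with $Q$-probability tending to one. Eventually, every event $E$ with $Q(E)\ge1/2$ therefore satisfies
$$P(E)\ge\tfrac14e^{-\kappa-\kappa^{2/3}}.$$

Taking $E$ to be the event that a given rule does not select $k^*$ proves the last assertion of the theorem. Applying this to FTE-MAB and letting $\eta\downarrow0$ gives the lower bound on $r_M$.

Finally, for any fixed $\eta\in(0,1)$, the formula for $\ln r_M$ shows that eventually $r_M\le\epsilon$ for all $N\ge2(1+\eta)MH\ln(1/\epsilon)$, whereas $r_M>\epsilon$ at $N=\lfloor2(1-\eta)MH\ln(1/\epsilon)\rfloor$. This proves the formula for $N^*(\epsilon)$. ∎
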